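# Aumann–Shapley Pseudo-Data for CLO Bandit Problems: Rationality Replaces Coverage and Ignorability

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline contextual linear optimization (CLO) with bandit feedback is usually studied under two assumptions: the logging policy explores at every context (coverage), and it uses no unrecorded information about costs (ignorability). We show that a weak form of rationality can replace both. The logger may be deterministic, privately informed and far from optimal. We require that reassigning its actions among episodes would not lower its expected cost, and that its actions, pooled over contexts, fill a convex region containing the zero action. The logger's entire expected cost vector is then identified in every episode. It is the Aumann–Shapley price vector of the confounded regression of cost on action. Injecting these prices as pseudo-data turns a bandit log into a full-feedback log. For $d\ge4$ cost coefficients, $n$ records, a logger within $\eta$ of rationality, and actions on a lattice of mesh $\delta$, the extra regret relative to full feedback is of order $n^{-1/(d+3)}+\eta^{1/(d+1)}+\delta^{1/2}$. The method needs no model of the costs, no propensities and no knowledge of $\eta$. We prove matching lower bounds for all three terms.

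## 1 Introduction

In contextual linear optimization (CLO), a decision maker sees a context $X$, picks an action $\pi(X)$ from a compact set $\mathcal Z\subset\mathbb R^d$, and pays $Y^\top\pi(X)$ for a random cost vector $Y$ [9, 14]. With $f_0(x)=\mathbb E[Y\mid X=x]$, the regret of a policy is

$$\mathrm{Reg}(\pi)=\mathbb E\Big[f_0(X)^\top\pi(X)-\min_{z\in\mathcal Z}f_0(X)^\top z\Big].\tag{1}$$

We take $d\ge2$, $\|Y\|\le1$, and $\|z\|\le B$ on $\mathcal Z$. Unmarked norms are Euclidean.

Under full feedback, the data contain $n$ independent copies of $(X,Y)$. Empirical risk minimization then competes with the best policy in a finite class $\Pi$ up to $O(\sqrt{\log|\Pi|/n})$. Under *bandit feedback*, the data are i.i.d. records $\mathcal D=\{(X_i,Z_i,C_i)\}_{i=1}^n$, where $Z_i\in\mathcal Z$ was chosen by a logger and $C_i=Z_i^\top Y_i$. For example, a dispatcher's log may show the weather, the number of vehicles sent along each road, and the day's total bill, but not the cost of any single road.

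### 1.1 Background: CLO with bandit feedback & its two assumptions

Hu et al. [15] learn from such logs under two conditions.

1. (Ignorability) $\mathbb E[C\mid X,Z]=Z^\top f_0(X)$.
2. (Coverage) $\mathbb E[ZZ^\top\mid X]$ is invertible on $\mathrm{span}(\mathcal Z)$.

Both fail for ordinary reasons. If the dispatcher follows a deterministic rule, then $\mathbb E[ZZ^\top\mid X]$ has rank at most one. If the dispatcher reacts to an accident that the log does not record, ignorability fails.

Soucar and Edmonds [21] propose to repair coverage with pseudo-data. They interpret regularization as adding the records $(X_i,\sqrt\lambda e_k,0)$, where the $e_k$ are the standard basis vectors. They also suggest choosing the injected cost from a belief about how rational the logger was. Their regret bounds assume ignorability, and they contain a bias term that measures how wrong the injected costs are. This raises the question that we study: **can rationality of the logger determine the correct pseudo-data?**

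Section 2 shows that it can, with neither coverage nor ignorability, and gives the pseudo-data in closed form. Section 3 turns the formula into a finite-sample method that tolerates imperfect rationality and finite action sets. Section 4 shows that the resulting regret bound is optimal. Proofs are in appendix A.

### 1.2 Background: limited coverage, self-selection & cost sharing

Pessimistic policy learning needs coverage only of the optimal policy [16], but it keeps ignorability. In our setting the optimal action may never be taken. Confounding-robust methods optimize a worst-case bound and do not in general recover the optimal policy [17]. On-policy methods collect new data [4].

Econometrics has long used optimizing behavior to undo selection. Results for Roy models use normal errors or variation in prices and regressors [13], and the finite-sample theory of [5] uses linear models, Gaussian errors and a known selection rule. Other approaches use instruments [19], regressors specific to each good [2], or a specified distribution for unobserved tastes [7]. Aguiar et al. [1] recover unobserved prices from profits using Euler's identity and observed price proxies. We assume none of these. The context may be absent, and $f_0$ is unrestricted. Inverting a first-order condition to create pseudo-observations goes back at least to Guerre, Perrigne and Vuong [11].

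Two ingredients of our argument are classical. Optimal assignments are supported by concave potentials [20, 23]. Aumann–Shapley prices [3], known in machine learning as integrated gradients [22], are the gradient of a continuous analogue of the Hart–Mas-Colell potential [12]. To our knowledge, their combination into an identification theorem for bandit logs is new, as are the rates.

## 2 Inducing coverage through rationality

Let $S$ denote everything the logger knew when it acted, including any randomization. Both $X$ and $Z$ are functions of $S$, but $S$ is not recorded. The logger's expected cost vector is

$$M=\mathbb E[Y\mid S].$$

Since $\mathbb E[M\mid X]=f_0(X)$, observing $M$ would serve as full feedback. The model includes loggers with no private information ($M=f_0(X)$) and loggers who see the realized costs ($M=Y$).

**Definition 2.1** (Assignment Rationality)**.** *The logger is $\eta$-rational if*

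$$\mathbb E[M^\top Z]\le\mathbb E[M^\top Z']+\eta$$

*for every random action $Z'$, coupled with $M$ in any way, that has the same marginal distribution as $Z$. It is rational if this holds with $\eta=0$.*

A rational logger may use a poor mix of actions. It only has to match those actions to situations well. Kantorovich duality gives an equivalent description.

**Proposition 2.2** (Potentials)**.** *If the logger is $\eta$-rational, there are a concave 1-Lipschitz function $\varphi:\mathbb R^d\to\mathbb R$ with $\varphi(0)=0$ and a random variable $G\ge0$ with $\mathbb EG\le\eta$ such that, almost surely,*

$$\varphi(y)\le\varphi(Z)+M^\top(y-Z)+G\qquad\text{for all }y\in\mathbb R^d.\tag{2}$$

*Conversely, if (2) holds for all $y\in\mathcal Z$ and some bounded measurable $\varphi:\mathcal Z\to\mathbb R$, then the logger is $\mathbb EG$-rational.*

In particular, every logger of the form

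$$Z\in\operatorname*{argmin}_{z\in\mathcal Z}\ M^\top z+\Phi(z)$$

is rational, whatever the bounded function $\Phi$. The unknown $\Phi$ can represent habit, effort, or a fixed risk penalty, as in perturbed utility models of route choice [10]. Rationality places no restriction on the environment: any law of $M$ and any mix of actions admit an optimal coupling.

The definition also relates to the rationality score $R$ of [21]. Let $\Delta(X)$ be the range of $f_0(X)^\top z$ over $\mathcal Z$. A logger with score $R$ and no private information is $\eta$-rational for $\eta=(1-R)\,\mathbb E\Delta(X)$. However, $\eta=0$ is compatible with every value of $R$.

**Theorem 2.3** (Identification)**.** *Suppose the logger is rational. Suppose $Z$ has a density that is positive on an open set $\Omega$ and zero elsewhere, where $t\Omega\subseteq\Omega$ for $0<t\le1$. Let $v(z)=\mathbb E[C\mid Z=z]$. Then*

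$$\varphi(z)=\int_0^1v(tz)\,\frac{dt}{t}\tag{3}$$

*is defined for almost every $z\in\Omega$ and has a unique continuous version on $\Omega$. This version is differentiable almost everywhere, and almost surely*

$$M=\nabla\varphi(Z),\qquad f_0(X)=\mathbb E[\nabla\varphi(Z)\mid X].$$

*Hence the distribution of $(X,Z,C)$ determines $f_0$ and the optimal policies.*

When $v$ is smooth, the conclusion reads

$$M=\int_0^1\nabla v(tZ)\,dt.$$

This is the vector of Aumann–Shapley prices of $v$. The regression $v$ ignores the context and is confounded, yet these prices are the true expected unit costs in each episode. The reason is that rationality forces the $d$ unknown coordinates of $M$ to be derivatives of one scalar function. Bandit feedback reveals the radial derivative of that function, and this determines it.

The correct pseudo-data are therefore

$$\big(X_i,\ e_k,\ \partial_k\varphi(Z_i)\big),\qquad k=1,\dots,d.$$

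These are the regularization records of [21] for $\lambda=1$, with the zero cost replaced by a price. They satisfy both coverage and ignorability, even when the original log satisfies neither.

**Remark 2.4** (Varied actions alone do not suffice)**.** *Let $X$ be uniform on $\mathcal Z=[-1,1]^d$, let $Z=X$, and put $Jx=(x_2,-x_1,0,\dots,0)$. The two environments $Y=(-X\pm2JX)/(3\sqrt d)$ produce identical logs. Their optimal actions differ whenever $2|X_2|>|X_1|$, so every learner has constant regret in one of them. In neither environment does swapping the actions of two records lower their total cost. Thus definition 2.1 cannot be weakened to pairwise swaps.*

## 3 Aumann–Shapley pseudo-data injection

Formula (3) does not immediately give an estimator. The regression $v$ can be discontinuous, the weight $1/t$ is singular where data are scarce, and the result must be differentiated. We also want to allow finite action sets and $\eta>0$.

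For a convex body $K$, let $K_s$ be the set of points $y$ such that the closed ball of radius $s$ around $y$ lies in $K$.

**Assumption 3.1** (Dispersion)**.** *The logged actions lie in a known convex body $K$ that contains $0$ and lies in the ball of radius $B$. The learner can draw a vector $U$, independent of $(S,Y)$, with $\|U\|\le\delta\le1$, such that $W=Z+U$ has a density $p\le\Lambda$ satisfying*

$$p(y)\ge1/\Lambda,\qquad|p(y)-p(y')|\le\Lambda(\|y-y'\|+\delta)\qquad\text{for }y,y'\in K_\delta.$$

The assumption concerns only the marginal law of $Z$. The action may be a deterministic function of $X$, and the optimal actions may lie outside $K$. For divisible actions, take $U=0$ and $\delta=0$. For actions on a lattice, take $U$ uniform on a lattice cell.

For example, suppose a dispatcher routes at most $N$ vehicles through an acyclic network, and let $Z$ be the arc flows divided by $N$. Work in the linear span of the paths, and let $K$ be the convex hull of the paths and $0$. If the probabilities of the flows are proportional to a positive Lipschitz function on $K$, the assumption holds with $\delta=O(1/N)$.

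### 3.1 Pseudo-data injection given a finite log

Draw $W_i=Z_i+U_i$ for each record, and split $\mathcal D$ into halves $\mathcal D_1$ and $\mathcal D_2$. We estimate the integral (3) one dyadic interval at a time. For each scale $r\in\{1,\frac12,\frac14,\dots\}$, set

$$h=h_r=\max\big\{(nr^d)^{-1/(d+3)},\ \delta/r\big\}.$$

Carry out the following steps on $\mathcal D_1$ at each of the $O(\log n)$ scales with $h_r\le1$.

**1. Group the records.** Tile $\mathbb R^d$ by cubes of diameter $h$, and keep the cubes $Q\subseteq K_h$. Split the records with $W_i/r\in Q$ into two halves by order of arrival. Let $\bar C_Q$ be the mean of $C_i/r$ over the first half, and let $I_Q$ index the second. Omit cubes with fewer than two records.

**2. Integrate along rays.** Let $\kappa_h$ be the uniform density on the ball of radius $h$ around $0$, and define

$$A_z(y)=\int_{1/2}^1t^{-d-1}\kappa_h(z-y/t)\,dt.$$

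For $z\in K_{5h}$, set

$$\hat\psi_r(z)=\sum_Q\bigg[\bar C_Q\int_QA_z(y)\,dy+\frac{\mathrm{vol}(Q)}{|I_Q|}\sum_{i\in I_Q}A_z\Big(\frac{W_i}r\Big)\Big(\frac{C_i}r-\bar C_Q\Big)\bigg].\tag{4}$$

The second term is a residual correction of the kind used in debiased estimation [6].

**3. Impose the shape constraint.** Let

$$\mathcal H=\{z\mapsto\phi(z)-\phi(z/2):\ \phi\text{ concave and 1-Lipschitz on }\mathbb R^d\}.$$

Choose $\tilde\psi_r\in\mathcal H$ to minimize $\int_{K_{5h}}|\tilde\psi_r-\hat\psi_r|$ to within $h^2$. Choosing from a countable dense subset makes the selection measurable.

The estimated price function is

$$\hat m=\sum_{r:\,h_r\le1}r\,\nabla\tilde\psi_r.$$

Replace each record of $\mathcal D_2$ by the $d$ pseudo-records $(X_i,e_k,\hat m_k(W_i))$. On these records, the learner of [15] with the inverse spectral score reduces to

$$\hat\pi\in\operatorname*{argmin}_{\pi\in\Pi}\sum_{i\in\mathcal D_2}\hat m(W_i)^\top\pi(X_i).\tag{5}$$

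### 3.2 Regret of the post-injection policy

Define

$$\tau(n,\eta,\delta)=\underbrace{n^{-1/(d+3)}}_{\text{Sampling}}+\underbrace{\eta^{1/\max\{4,\,d+1\}}}_{\text{Irrationality}}+\underbrace{\delta^{1/2}}_{\text{Indivisibility}}.$$

**Theorem 3.2.** *Let $n\ge2$. Suppose the logger is $\eta$-rational and assumption 3.1 holds. There is a constant $c$, depending only on $d,B,K,\Lambda$, such that for an independent record*

$$\mathbb E\|\hat m(W)-M\|\le c\,\tau(n,\eta,\delta).\tag{6}$$

*Moreover, for every finite policy class $\Pi$,*

$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le\min_{\pi\in\Pi}\mathrm{Reg}(\pi)+c\sqrt{\frac{\log(2|\Pi|)}n}+c\,\tau(n,\eta,\delta).\tag{7}$$

*When $d=3$, the term in $\eta$ carries an additional factor $\log(2+1/\eta)$.*

The first two terms of (7) form the usual full-feedback guarantee. The third is the entire cost of bandit feedback, missing coverage and confounding. It does not depend on the context space, on $f_0$, or on the logger's private information.

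The procedure never uses $\eta$. A practitioner therefore does not have to quantify the belief that the logger is rational, and the guarantee degrades continuously when that belief is wrong.

**Remark 3.3** (Polynomial potentials)**.** *Suppose $\eta=0$, $Z$ has a density, and $\varphi$ is a polynomial of known degree on an open set carrying $Z$. Then $v(z)=\sum_{|\alpha|\ge1}c_\alpha z^\alpha$ and $\nabla\varphi=\sum_\alpha c_\alpha\nabla z^\alpha/|\alpha|$. Ordinary least squares estimates these coefficients at rate $n^{-1/2}$, and no records near $0$ are needed. This covers interior solutions under an unknown quadratic penalty $\Phi$.*

## 4 Lower bounds

Each term of $\tau$ is necessary for every learner, whether or not it uses pseudo-data.

**Theorem 4.1.** *For each $d\ge2$ there is $c_d>0$ with the following property. For all $n\ge2$ and $\eta,\delta\in[0,1]$, there are an action set, a finite policy class $\Pi$, and a finite family of instances such that:*

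1. *Every instance has an $\eta$-rational logger, satisfies assumption 3.1 with $K=[-1,1]^d$ and $\Lambda=3^d$, and has an optimal policy in $\Pi$.*
2. *$\sqrt{\log(2|\Pi|)/n}\le c_d^{-1}n^{-2/(d+3)}$.*
3. *Every learner given $n$ bandit records has expected regret at least $c_d\,\tau(n,\eta,\delta)$ on some instance.*

The second item shows that these instances are easier under full feedback, so the lower bound does not come from the size of $\Pi$. Together, theorems 3.2 and 4.1 determine the worst-case price of bandit feedback from an approximately rational logger. They match up to constants for $d\ne3$, and up to one logarithm in the $\eta$ term for $d=3$.

The hard instances hide information in potentials that vary quickly across rays but slowly along them. Such a potential changes the cost vector substantially while barely changing the observed cost.

## 5 Discussion & limitations

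A belief that the logger assigned its actions sensibly determines unbiased pseudo-data. It can stand in for both exploration and the absence of confounding.

The result has four main limitations. First, the logged actions must be divisible or lie on a fine lattice. The bound is informative for large fleets, but not for logs of single paths, where $\delta$ is of order one. Second, the log must contain actions near $0$. Appendix A.5 shows that a hole of radius $\rho$ around $0$ can force regret of order $\rho$, even for a rational logger. Third, the logger's bias $\Phi$ must be common to the pooled records, up to the tolerance $\eta$. If it differs across finitely many observed groups, the method can be applied within each group that satisfies assumption 3.1. Fourth, the optimal rate is slow in high dimension, and we make no claim of computational efficiency in $d$. Large networks will require further structure, such as that of remark 3.3.

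# Appendix

## A Proofs

The notation $\lesssim$ hides constants depending only on $d,B,K,\Lambda$. We use two standard facts about a convex body: $\mathrm{vol}(K\setminus K_s)\lesssim s$, and the points outside $K$ within distance $s\le1$ of it have volume $\lesssim s$. Since $0\in K$, we also have

$$tK_s\subseteq K_{ts}\qquad(0<t\le1).\tag{8}$$

### A.1 Proof of proposition 2.2

*Proof.* We use Kantorovich duality [23, Theorem 5.10]. For a continuous cost on a product of compact sets, the least expected cost over couplings of two given marginals equals the largest value of $\int\varphi_0+\int\chi$ over continuous functions whose sum is at most the cost. This largest value is attained.

Apply it to the cost $m^\top z$ on $\{\|z\|\le B\}\times\{\|m\|\le1\}$. We obtain $\varphi_0(z)+\chi(m)\le m^\top z$ and

$$\mathbb E\varphi_0(Z)+\mathbb E\chi(M)\ge\mathbb E[M^\top Z]-\eta.$$

Put $\varphi(y)=\min_{\|m\|\le1}\{m^\top y-\chi(m)\}$. This function is concave and 1-Lipschitz on $\mathbb R^d$, and it dominates $\varphi_0$. Hence $G=M^\top Z-\chi(M)-\varphi(Z)$ is nonnegative and has mean at most $\eta$. The inequality $\varphi(y)\le M^\top y-\chi(M)$ is (2). Subtracting $\varphi(0)$ from $\varphi$ preserves (2).

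For the converse, realize $Z'$ on an extension of the probability space and set $y=Z'$ in (2). Take expectations and use $\mathbb E\varphi(Z')=\mathbb E\varphi(Z)$. □

### A.2 Proof of theorem 2.3

*Proof.* Take $\varphi$ from proposition 2.2. Since $G=0$ almost surely, $M$ is a supergradient of $\varphi$ at $Z$. A concave function is differentiable almost everywhere, and $Z$ has a density, so $M=\nabla\varphi(Z)$. Since $\mathbb E[C\mid S]=Z^\top M$, it follows that $v(z)=z^\top\nabla\varphi(z)$ for almost every $z\in\Omega$.

By Fubini's theorem, for any null set and almost every $z$, the point $tz$ avoids that set for almost every $t\in(0,1)$. The map $t\mapsto\varphi(tz)$ is Lipschitz. Therefore, for almost every $z$ and all $a\in[0,1]$,

$$\varphi(z)-\varphi(az)=\int_a^1(tz)^\top\nabla\varphi(tz)\,\frac{dt}t.\tag{9}$$

For almost every $z\in\Omega$, the integrand equals $v(tz)/t$ for almost every $t$. Taking $a=0$ gives (3). The continuous version is unique because $\Omega$ is open. Finally, $f_0(X)=\mathbb E[M\mid X]$ because $X$ is a function of $S$. □

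### A.3 Lemmas on concave potentials

Lemma A.2 is an $L^1$ relative of the interpolation inequality in [8]. Lemma A.3 is a local form of the principle that nearly optimal couplings are close to the optimal map [18]. We prove both directly.

**Lemma A.1.** *Let $\phi$ be concave and 1-Lipschitz on $\mathbb R^d$, or let $\phi\in\mathcal H$. For all $u\in\mathbb R^d$,*

$$\int_K\|\nabla\phi(y+u)-\nabla\phi(y)\|\,dy\lesssim\|u\|,\tag{10}$$

$$\int_K|\phi(y+u)-\phi(y)-u^\top\nabla\phi(y)|\,dy\lesssim\|u\|^2.\tag{11}$$

*Proof.* Members of $\mathcal H$ are differences of two concave 1-Lipschitz functions, so it suffices to treat the concave case. Inequality (10) is trivial for $\|u\|>1$.

For smooth $\phi$, concavity gives $\|\nabla^2\phi\|_{\rm op}\le-\operatorname{tr}\nabla^2\phi$. By the divergence theorem, the integral of the right side over the ball of radius $B+1$ is at most the area of its boundary. Integrating the Hessian along the segment from $y$ to $y+u$ gives (10) for $\|u\|\le1$.

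The general case follows by mollification. This preserves concavity and the Lipschitz constant, and the gradients converge locally in $L^1$. To obtain (11), apply (10) to $tu$ and integrate over $t\in[0,1]$. □

**Lemma A.2.** *For $\psi,\psi'\in\mathcal H$ and $s>0$,*

$$\int_K\|\nabla\psi-\nabla\psi'\|\lesssim s+\frac1s\int_{K_{5s}}|\psi-\psi'|.$$

*Proof.* Both gradients have norm at most $3/2$, so $K\setminus K_{6s}$ contributes $\lesssim s$. On $K_{6s}$, replace each partial derivative by its forward difference quotient with step $s$. By (11), this changes the integral by $\lesssim s$. The quotients involve only values on $K_{5s}$, and they give the second term. □

From now on, $\varphi$ and $G$ are as in proposition 2.2. For $0<r\le1$, define

$$\varphi_r(y)=\frac{\varphi(ry)}r,\qquad D=\|M-\nabla\varphi(W)\|,\qquad\varepsilon_r=\sqrt{\frac{\eta}{r^{d+1}}}+\frac\delta r.$$

Each $\varphi_r$ is concave and 1-Lipschitz.

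**Lemma A.3.** $\mathbb E[D\,\mathbb I\{W\in rK\}]\lesssim r^d\varepsilon_r$.

*Proof.* Concavity gives $\varphi(Z)\le\varphi(W)+\nabla\varphi(W)^\top(Z-W)$. Substituting this into (2) yields

$$\varphi(y)\le\varphi(W)+M^\top(y-W)+G+\delta D\qquad\text{for all }y.$$

Let $q_k^+\le q_k^-$ be the forward and backward difference quotients of $\varphi$ at $W$, in direction $e_k$ and with step $rs$. Concavity gives $\partial_k\varphi(W)\in[q_k^+,q_k^-]$. Taking $y=W\pm rse_k$ above shows that $M_k$ is within $(G+\delta D)/(rs)$ of the same interval. Hence

$$D\le\frac{\sqrt d\,(G+\delta D)}{rs}+\sum_k(q_k^--q_k^+).$$

If $s\ge2\sqrt d\,\delta/r$, the term in $D$ on the right can be absorbed into the left. This gives

$$D\le\frac{2\sqrt d\,G}{rs}+2\omega(W/r),\qquad\omega(y)=\sum_k\frac{2\varphi_r(y)-\varphi_r(y+se_k)-\varphi_r(y-se_k)}s.$$

By (11), $\int_K\omega\lesssim s$. Since $p\le\Lambda$ and $\mathbb EG\le\eta$,

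$$\mathbb E[D\,\mathbb I\{W\in rK\}]\lesssim\frac\eta{rs}+r^ds.$$

Take $s=2\sqrt d\,\varepsilon_r$, or let $s\downarrow0$ if $\varepsilon_r=0$. □

### A.4 Proof of theorem 3.2

*Proof.* Put $\psi_r(z)=\varphi_r(z)-\varphi_r(z/2)$, which belongs to $\mathcal H$. Almost everywhere, $\nabla\psi_r(z)=\nabla\varphi(rz)-\frac12\nabla\varphi(rz/2)$. Summing over all dyadic scales therefore gives

$$\nabla\varphi=\sum_rr\,\nabla\psi_r.\tag{12}$$

The main task is to prove that, at each scale with $h=h_r\le1$,

$$\mathbb E\int_K\|\nabla\tilde\psi_r-\nabla\psi_r\|\lesssim h+\sqrt{\varepsilon_r}.\tag{13}$$

The left side is bounded, so we may assume that $h$ is below a small constant.

**Step 1: the rescaled regression.** Define

$$v_r(y)=\mathbb E[C/r\mid W=ry],\qquad v_r^0(y)=y^\top\nabla\varphi_r(y).$$

Since $rh\ge\delta$, (8) gives $rK_h\subseteq K_\delta$. Thus all the density bounds of assumption 3.1 apply at $ry$ for $y\in K_h$. Records with $W/r\in K$ satisfy $|C/r|\le B+\delta/r\le B+1$.

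Independence of $U$ gives $\mathbb E[C\mid W]=\mathbb E[Z^\top M\mid W]$. Also,

$$Z^\top M-W^\top\nabla\varphi(W)=-U^\top M+W^\top(M-\nabla\varphi(W)).$$

Therefore $|v_r(y)-v_r^0(y)|\le\delta/r+B\,\mathbb E[D\mid W=ry]$ on $K_h$. The lower bound on $p$ and lemma A.3 give

$$\int_{K_h}|v_r-v_r^0|\lesssim\varepsilon_r.\tag{14}$$

**Step 2: the kernel.** Fix $z\in K_{5h}$. If $A_z(y)>0$, then $y=tx$ for some $t\in[\frac12,1]$ and $x\in K_{4h}$. By (8), $y\in K_{2h}$. Hence $A_z$ vanishes outside the union $T$ of the cubes contained in $K_h$. We claim that

$$\int A_z(y)\,dy=\log2,\qquad\int A_z(y)\,dz\le2^d,\qquad\sup_yA_z(y)\lesssim\frac{h^{1-d}}{\|z\|}.\tag{15}$$

The first two statements follow by integrating $\kappa_h$. For the third, only values of $t$ with $\|tz-y\|\le h$ contribute to $A_z(y)$. They lie in an interval of length at most $2h/\|z\|$.

Substituting $y=tx$ and applying (9) to $\varphi_r$ gives $\int A_zv_r^0=(\kappa_h*\psi_r)(z)$. Since $\kappa_h$ has mean zero, (11) implies

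$$\int_{K_{5h}}\Big|\int A_zv_r^0-\psi_r(z)\Big|\,dz\lesssim h^2.\tag{16}$$

**Step 3: the cube means.** Each cube in $T$ has expected count $\gtrsim nr^dh^d\ge h^{-3}$. By Chernoff's bound and a union bound, all counts are at least half their expectations, except with probability $\lesssim h^{-d}\exp(-c'h^{-3})\lesssim h$. The exceptional event contributes $\lesssim h$ to (13).

In the rest of the proof of (13), we condition on any assignment of records to cubes outside this event. The records remain independent. Those in $Q$ have rescaled location $W_i/r$ with density $w/\mathrm{vol}(Q)$, where

$$w(y)=\frac{\mathrm{vol}(Q)\,p(ry)}{\int_Qp(ry')\,dy'},\qquad|w(y)-1|\le\Lambda^2(rh+\delta)\lesssim h.$$

For $y\in Q$, write $\bar C(y)=\bar C_Q$ and $\bar v(y)=\mathbb E\bar C_Q$. Then $\bar v$ is the $w$-weighted mean of $v_r$ on each cube, and $\mathbb E|\bar C-\bar v|\lesssim h^{3/2}$. Using (14),

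$$\begin{aligned}\int_T|v_r-\bar v|&\lesssim\sum_Qh^{-d}\iint_{Q\times Q}|v_r(y)-v_r(y')|\,dy\,dy'\\&\lesssim\varepsilon_r+h^{-d}\int_{\|u\|\le h}\int_K|v_r^0(y+u)-v_r^0(y)|\,dy\,du.\end{aligned}$$

The last integrand is at most $\|u\|+B\|\nabla\varphi_r(y+u)-\nabla\varphi_r(y)\|$. By (10), we conclude that

$$\mathbb E\int_T|v_r-\bar C|\lesssim\varepsilon_r+h.\tag{17}$$

**Step 4: bias and variance.** Condition also on the first half of the records in each cube. The conditional mean of (4) is

$$\int A_z\big[\bar C+(v_r-\bar C)w\big]=\int A_zv_r^0+\int A_z\big[(v_r-v_r^0)+(v_r-\bar C)(w-1)\big].$$

By (14), (17) and the second bound in (15), the last term has expected $L^1(K_{5h})$ norm $\lesssim\varepsilon_r+h(\varepsilon_r+h)$.

Since $|I_Q|\gtrsim h^{-3}$ and the rescaled costs are bounded, the conditional variance of (4) is

$$\lesssim h^{d+3}\int A_z^2\lesssim\frac{h^4}{\|z\|},$$

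where we used the first and third statements in (15). The function $\|z\|^{-1/2}$ is integrable on $K$. Combining these bounds with (16) gives

$$\mathbb E\int_{K_{5h}}|\hat\psi_r-\psi_r|\lesssim h^2+\varepsilon_r.$$

Because $\psi_r\in\mathcal H$, the choice of $\tilde\psi_r$ ensures

$$\int_{K_{5h}}|\tilde\psi_r-\psi_r|\le2\int_{K_{5h}}|\hat\psi_r-\psi_r|+h^2.$$

Lemma A.2 with $s=h+\sqrt{\varepsilon_r}$ now proves (13).

**Step 5: summing the scales.** An omitted scale has $h_r>1$ and contributes $\lesssim r$ to (12). Using (13), boundedness of the gradients, and $\min\{1,\delta/r\}\le\sqrt{\delta/r}$, we obtain

$$\mathbb E\int_K\|\hat m-\nabla\varphi\|\lesssim\sum_r\Big[n^{-\frac1{d+3}}r^{\frac3{d+3}}+\sqrt{\delta r}+\min\big\{r,\ \eta^{\frac14}r^{\frac{3-d}4}\big\}\Big].$$

The first two terms are geometric series with sums $\lesssim n^{-1/(d+3)}$ and $\lesssim\sqrt\delta$.

For the third term, split the sum at $r_0=\eta^{1/(d+1)}$. The scales below $r_0$ contribute $\lesssim r_0$. The remaining scales contribute $\lesssim r_0$ if $d\ge4$, $\lesssim\eta^{1/4}\log(2+1/\eta)$ if $d=3$, and $\lesssim\eta^{1/4}$ if $d=2$.

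Since $\|\hat m\|\le3$, an independent record satisfies

$$\mathbb E\|\hat m(W)-M\|\le\Lambda\,\mathbb E\int_K\|\hat m-\nabla\varphi\|+\mathbb E[D\,\mathbb I\{W\in K\}]+4\,\mathrm{Prob}(W\notin K).$$

The middle term is $\lesssim\min\{1,\sqrt\eta+\delta\}$ by lemma A.3, and the last is $\lesssim\delta$. This proves (6).

**Step 6: regret.** Because $X$ is a function of $S$, every policy has expected cost $\mathbb E[M^\top\pi(X)]$. Given $\mathcal D_1$, this differs from $\mathbb E[\hat m(W)^\top\pi(X)\mid\mathcal D_1]$ by at most $B\,\mathbb E[\|\hat m(W)-M\|\mid\mathcal D_1]$, uniformly in $\pi$.

Given $\mathcal D_1$, the summands in (5) are i.i.d. and bounded by $3B$. By Hoeffding's maximal inequality, the expected largest deviation of their average from its mean over $\Pi$ is $\lesssim\sqrt{\log(2|\Pi|)/n}$. Applying both comparisons to $\hat\pi$ and to the best policy in $\Pi$ proves (7). □

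### A.5 Proof of theorem 4.1

*Proof.* We construct a family for each term of $\tau$, and use the family belonging to the largest term. Constants now depend only on $d$, and $\gamma>0$ is a sufficiently small such constant.

In every construction, $\mathcal Z$ has convex hull $K=[-1,1]^d$. The logger's information $S$ is uniform on $\mathcal Z$, and it plays $Z=S$. When $\mathcal Z=K$, assumption 3.1 holds for every $\delta$ with $U=0$. The class $\Pi$ consists of one optimal policy for each instance.

We repeatedly use the following fact. For any $f\in\mathbb R^d$ and any action, the regrets under the cost vectors $f$ and $-f$ add up to

$$\max_{z\in\mathcal Z}f^\top z-\min_{z\in\mathcal Z}f^\top z=2\|f\|_1.\tag{18}$$

**Perturbations along rays.** Fix nonzero smooth functions $\chi$ and $b$ with compact supports in $(\frac12,1)$ and $(0,1)^{d-1}$, respectively. Write $z=(z',z_d)$. For a positive integer $k$, put $h=1/k$ and

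$$g_u(z)=h^2\chi(z_d)\,b(kz'/z_d-u),\qquad u\in\{0,\dots,k-1\}^{d-1}.$$

These functions have disjoint supports in $K\cap\{z_d>\frac12\}$, each of volume $\lesssim h^{d-1}$. The argument of $b$ is constant along rays, so differentiation gives

$$\|\nabla g_u\|\lesssim h,\qquad\|\nabla^2g_u\|_{\rm op}\lesssim1,\qquad|z^\top\nabla g_u|\lesssim h^2,\qquad\int|\partial_1g_u|\gtrsim h^d.\tag{19}$$

For a sign vector $\sigma$, set

$$\varphi_\sigma(z)=-\frac a2\|z\|^2+\gamma\sum_u\sigma_ug_u(z),\qquad a=\frac1{8\sqrt d}.$$

For small $\gamma$, we have $\nabla^2\varphi_\sigma\preceq-\frac a2I$ and $\|\nabla\varphi_\sigma\|\le\frac14$ on $K$.

In the next two constructions, $X$ is the member of $\{Z,-Z\}$ whose last nonzero coordinate is positive, and $\theta=Z/\|Z\|$. Set $X=\theta=0$ if $Z=0$.

**The term $n^{-1/(d+3)}$.** Take $\mathcal Z=K$, $k=\lceil n^{1/(d+3)}\rceil$ and $M=\nabla\varphi_\sigma(Z)$. The logger is rational by proposition 2.2. Given $Z$, draw $\xi\in\{-\frac12,\frac12\}$ with mean $\theta^\top M$, and put

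$$Y=M+(\xi-\theta^\top M)\theta.$$

Then $\|Y\|\le1$, $\mathbb E[Y\mid S]=M$ and $C=\|Z\|\xi$.

The conditional probabilities of $\xi$ lie in $[\frac14,\frac34]$. By (19), flipping $\sigma_u$ changes them by $\lesssim\gamma h^2$, and only on the support of $g_u$. The Kullback–Leibler divergence between the two laws of $\mathcal D$ is therefore $\lesssim n\gamma^2h^{d+3}\le\gamma^2$. For small $\gamma$, Pinsker's inequality bounds their total variation distance by $\frac12$.

Given $X$, the two values $Z=\pm X$ are equally likely. The term $-aZ$ averages to zero, leaving

$$f_0(x)=\frac\gamma2\sum_u\sigma_u\nabla g_u(x).$$

By (18) and (19), any policy's regrets on the support of $g_u$ under the two values of $\sigma_u$ add up to $\gtrsim\gamma h^d$. By the total variation bound, a learner's expected regrets there add up to at least half as much. Averaging over $\sigma$ and summing over $u$, as in Assouad's method, gives expected regret

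$$\gtrsim\gamma k^{d-1}h^d=\gamma h\gtrsim n^{-1/(d+3)}.$$

Here $\log|\Pi|\le k^{d-1}\log2$, which gives item 2. In the remaining constructions $|\Pi|\le2$, so item 2 is immediate.

**The terms $\delta^{1/2}$ and $\eta^{1/4}$.** Let $g=\sum_ug_u$, and let $\varphi_\pm$ correspond to the two constant sign vectors. Define two instances by

$$Y=M_\pm=-aZ\pm\gamma(I-\theta\theta^\top)\nabla g(Z).$$

Both have $C=-a\|Z\|^2$, so their logs have the same distribution. By (19), $\|M_\pm-\nabla\varphi_\pm(Z)\|\le ah^2/4$ for small $\gamma$. Strong concavity then gives, with $t=\|y-Z\|$,

$$\varphi_\pm(y)-\varphi_\pm(Z)-M_\pm^\top(y-Z)\le\frac a4\,t\,(h^2-t).\tag{20}$$

We use this with two action sets.

- If $\mathcal Z=K$, the right side of (20) is at most $h^4$. Both loggers are $h^4$-rational.
- If $\mathcal Z=K\cap h^2\mathbb Z^d$, then $t=0$ or $t\ge h^2$, so both loggers are rational. Take $U$ uniform on $[-h^2/2,h^2/2]^d$. Then $W$ is uniform on a cube containing $K$, with density between $3^{-d}$ and $2^{-d}$. Assumption 3.1 holds whenever $\delta\ge\sqrt d\,h^2/2$.

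In both cases (19) gives $\mathbb E|\partial_1g(W)|\gtrsim h$. Replacing $W$ by $Z$, and removing the radial component of $\nabla g$, each change this quantity by $O(h^2)$. The two instances have opposite functions $f_0$. For $k$ above a constant $k_0$, these satisfy

$$\mathbb E\|f_0(X)\|_1=\gamma\,\mathbb E\|(I-\theta\theta^\top)\nabla g(Z)\|_1\gtrsim h.$$

By (18), every learner has expected regret $\gtrsim h$ in one of the instances.

For $\delta>0$, use the lattice with $k=\max\{k_0,\lceil d^{1/4}\delta^{-1/2}\rceil\}$ to obtain $\delta^{1/2}$. For $\eta>0$, use $\mathcal Z=K$ with $k=\max\{k_0,\lceil\eta^{-1/4}\rceil\}$ to obtain $\eta^{1/4}$.

**The term $\eta^{1/(d+1)}$.** Let $\eta>0$. Take $\mathcal Z=K$, a constant context, and $\rho=\frac12\eta^{1/(d+1)}$. Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Define

$$q(z)=\rho\,\zeta\Big(\frac{\|z\|}\rho\Big)\frac{z_1}{\|z\|},\qquad H(z)=\|z\|-\rho\log\Big(1+\frac{\|z\|}\rho\Big).$$

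Then $\nabla H(z)=z/(\rho+\|z\|)$, and

$$\nabla^2H\succeq\frac{\rho}{(\rho+\|z\|)^2}I,\qquad\|\nabla q\|\lesssim1,\qquad\|\nabla^2q\|_{\rm op}\lesssim\frac\rho{(\rho+\|z\|)^2}.$$

The last two bounds hold because $q(\rho\,\cdot)/\rho$ is a fixed smooth function that is homogeneous of degree zero outside the unit ball. For small $\gamma\le\frac14$, the functions $\phi_\pm=-H/2\pm\gamma q$ are therefore concave and 1-Lipschitz. Define two instances by

$$Y=M_\pm=\nabla\phi_\pm(Z)\,\mathbb I\{\|Z\|\ge\rho\}.$$

Since $z^\top\nabla q(z)=0$ for $\|z\|\ge\rho$, their logs have the same distribution.

When $\|Z\|\ge\rho$, inequality (2) holds for $\phi_\pm$ with $G=0$. When $\|Z\|<\rho$, it holds with $G=\rho$, because $\phi_\pm\le\gamma\rho$ everywhere and $\phi_\pm(Z)\ge-\rho/2-\gamma\rho$. Thus $\mathbb EG\le\rho^{d+1}\le\eta$, and both loggers are $\eta$-rational.

Because $\nabla H$ is odd, the mean cost vectors of the two instances are opposite. Their first coordinates have absolute value

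$$\gamma\rho\,\mathbb E\bigg[\frac{\|Z\|^2-Z_1^2}{\|Z\|^3}\,\mathbb I\{\|Z\|\ge\rho\}\bigg]\gtrsim\rho,$$

where we used $\rho\le\frac12$ and $d\ge2$. By (18), every learner has expected regret $\gtrsim\eta^{1/(d+1)}$ in one of the instances. □

If $S$ in the last construction is conditioned on $\|S\|\ge\rho$, both loggers become exactly rational and the lower bound of order $\rho$ remains. This proves the claim in section 5 about logs with no actions near $0$.
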